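# Decomposition methods with small working sets have exponential smoothed complexity on nonconvex box-constrained quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the iterations that decomposition methods need to reduce the stationarity residual to $2^{-n}$ on a nonconvex quadratic problem with $n$ box-constrained variables, after a Gaussian perturbation of inverse polynomial size. Suppose first that the linear term is perturbed and the method starts at the origin. We construct instances on which the Gauss–Southwell, maximum violation and cyclic rules, with working sets of at most $q$ variables, need $2^{\Omega(n/q)}$ iterations with probability $1-2^{-\Omega(n/q)}$. This holds however the additional variables of the working set are chosen. For bounded $q$ we prove a matching upper bound $2^{O(n)}$ for the Gauss–Southwell rule and the rule of Cassioli and Sciandrone. Working sets made of the most violating variable and any number of free variables can need $2^{\Omega(\sqrt n)}$ iterations. If the Hessian is perturbed too, the bound $2^{\Omega(n/q)}$ holds for every selection rule, with any prescribed constant probability, from a starting point that depends on the perturbation.

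**Keywords** Decomposition methods · Gauss–Southwell method · Smoothed analysis · Nonconvex quadratic programming

## 1 Introduction

The subject of this paper is the problem

$$\begin{array}{ll}\text{minimize} & f(x)=\tfrac12x^TQx+c^Tx\\ \text{s.t.} & l\le x\le u,\end{array}\tag{1}$$

where $Q\in\mathbb R^{n\times n}$ is symmetric and possibly indefinite, the bounds are finite, and $u_i-l_i\ge1$ for all $i$. We are interested in the speed of the following method.

### 1.1 Decomposition scheme and perturbation models

**Data.** A feasible $x^0$.

**For** $k=0,1,\dots$

- select a working set $W^k\subseteq\{1,\dots,n\}$;
- let $x^{k+1}$ be a global minimizer of $f$ among the feasible points that agree with $x^k$ outside $W^k$.

Cassioli and Sciandrone [2] showed that all limit points are stationary, without convexity, if $W^k$ contains a few indices determined by the reduced gradient. The Gauss–Southwell rule has the same property [2,16]. Both rules allow any further variables to be added, and [2] proposes using this freedom to speed up the method. It leaves open what speed can be attained.

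These rules reach a residual $\tau$ in a number of iterations polynomial in $1/\tau$ (Proposition 1). The question is whether a number polynomial in $n$ and $\log(1/\tau)$ is enough. In the worst case this is unlikely for any algorithm, since finding a stationary point of (1) is CLS-complete [7].

There are good reasons to expect a better answer for typical data. A random change of $c$ almost surely makes all stationary points nondegenerate [15]. Small random perturbations make the shadow-vertex simplex method polynomial [14], and Wishart perturbations give bounds logarithmic in the accuracy for some continuous problems [4].

Closest to our setting is local search for Max-Cut, which is the scheme above with one variable per iteration and a multilinear objective. When the edge weights are perturbed, it stops after quasi-polynomially many steps on every graph [3,6] and after polynomially many on the complete graph [1]. Both bounds hold for all starting points and all selection rules. In the other direction, Michel and Scott [10] exhibit a superpolynomially long sequence of improving moves of up to three variables. Du et al. [5] give an unperturbed function on which gradient descent from a random point is exponentially slow. Neither result treats a greedy rule on perturbed data.

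We use two models. The *linear perturbation* of an instance $(\bar Q,\bar c)$ has $Q=\bar Q$ and $c=\bar c+\xi$, where $\xi=\sigma g$ and $g$ is a standard Gaussian vector. The *full perturbation* also has $Q=\bar Q+\sigma G$, where $G$ is symmetric, independent of $g$, with independent standard Gaussian entries on and above the diagonal. For polynomially bounded data, a suitable inverse polynomial $\sigma$, and $\tau=2^{-n}$, we prove the following.

- Under linear perturbation, greedy and cyclic rules with working sets of size $q$ can need $2^{\Omega(n/q)}$ iterations from the origin. No choice of the additional variables avoids this, even with full knowledge of the perturbed data (Proposition 3).
- In the same model, the most violating variable together with any number of free variables can need $2^{\Omega(\sqrt n)}$ iterations from the origin (Proposition 4).
- Under full perturbation, every rule with working sets of size $q$ can need $2^{\Omega(n/q)}$ iterations from a starting point that depends on the perturbation (Proposition 5). Thus the polynomial bound of [1] does not extend to continuous quadratic problems.
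- Under linear perturbation, the Gauss–Southwell rule and the rule of [2] need at most $2^{O(n)}$ iterations on every instance, with high probability (Proposition 6). For bounded $q$ their smoothed complexity is therefore $2^{\Theta(n)}$.

The first two results rest on one mechanism. The instance makes the method *measure the perturbation by bisection and cancel it*, so that the iterates move by themselves into an exponentially degenerate region.

## 2 Notation and preliminary results

### On stationarity conditions

For a feasible $x$ with $\nabla_if(x)\ne0$, let $r_i(x)$ be the distance from $x_i$ to the bound toward which $-\nabla_if(x)$ points. Put $r_i(x)=0$ if $\nabla_if(x)=0$. The reduced gradient $\nabla_i^{\rm red}f(x)$ equals $\nabla_if(x)$ if $r_i(x)>0$ and is zero otherwise. The projected gradient residuals are

$$\rho_i(x)=\min\{|\nabla_if(x)|,\ r_i(x)\},\qquad \rho(x)=\max_i\rho_i(x).$$

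A point is stationary exactly when $\rho(x)=0$. A variable is *free* if it lies strictly between its bounds. We call $x$ *separated* if every variable is either on a bound or at distance at least $1$ from both bounds.

### On working set rules

Each of the following rules allows arbitrary additional indices. The first three will be called *greedy*.

- **GS.** $W^k$ contains a maximizer of $\rho_i(x^k)$.
- **MVD.** $W^k$ contains a maximizer of $|\nabla^{\rm red}_if(x^k)|$.
- **$\epsilon$-MVD** [2], with $0<\epsilon\le1/2$. Suppose some maximizer $i$ of $|\nabla_i^{\rm red}f(x^k)|$ is at distance at least $\epsilon$ from both bounds, or is within $\epsilon$ of a bound from which $-\nabla_if$ points away. Then $W^k$ contains one such index. Otherwise it contains:
  - an index $j$ with largest $\nabla_jf$ among those with $\nabla_jf>0$ and $x_j^k\ge l_j+\epsilon$, if there is one;
  - every $h$ with $x^k_h\le l_h+\epsilon$ whose reduced gradient exceeds that of $j$ (or is positive, if $j$ does not exist);
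  - the indices defined symmetrically for the upper bounds.
- **Cyclic.** Every index occurs in any $2n$ consecutive working sets.

At a separated nonstationary point, $\epsilon$-MVD reduces to MVD, and each greedy rule prescribes a single index. The next two propositions are proved in the Appendix.

**Proposition 1** *Let $L=\max\{1,\|Q\|\}$, and set $\epsilon=1/2$ for GS and MVD. The GS and $\epsilon$-MVD rules give*

$$f(x^k)-f(x^{k+1})\ge\frac{\min\{\rho(x^k),\epsilon\}^2}{2L}.\tag{2}$$

*The MVD rule gives (2) whenever $x^k$ is separated.*

### On long sequences of flips

A *flip* changes one coordinate of a binary vector. Quadratic functions that force exponentially many improving flips are well known [8,12,13]. We need a version with control on the coefficients. Write $\|h\|_1$ for the sum of the absolute values of the coefficients of a polynomial $h$.

**Proposition 2** *For every $r\ge0$ there is a multilinear polynomial $h$ of degree at most two in $4r+1$ variables, with $h(0)=0$ and $\|h\|_1\le2^{7r}$, such that every flip changes $h$ by an odd integer and every maximal sequence of improving flips from $0$ has length at least $2^r$.*

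### On controllers

A *controller* with $R$ rounds of $T$ layers consists of variables $z^s_{j,t}\in[0,1]$, called *bits*. Here $j\le R$ is the round, $t\le T$ the layer and $s=\pm1$ the sign. With $Z_{j,t}=z^+_{j,t}+z^-_{j,t}$, define

$$P(z)=3\sum_{j,t}z^+_{j,t}z^-_{j,t}+\sum_{j,s}\sum_{t\ge2}z^s_{j,t}(1-z^s_{j,t-1})+\sum_{j\ge2}Z_{j,1}(1-Z_{j-1,T}).$$

A bit is *on* if it equals $1$. A binary $z$ is a *path* if its on bits fill an initial sequence of layers, in the order of rounds, with one bit per layer and one sign per round.

For binary $z$, a term of the last sum is negative only if $Z_{j-1,T}=2$. It is then at least $-2$, and the first sum contains a corresponding term $3$. Hence

$$P(z)=0\ \text{ for paths},\qquad P(z)\ge1\ \text{ for all other binary }z.\tag{3}$$

Each bit $b$ will be given a *cost* $\gamma_b$, an affine function of the remaining variables, which enters the objective as $z_b\gamma_b$.

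## 3 Lower bounds from a fixed starting point

### 3.1 Working sets of bounded size

We first describe the idea. We tie $q+1$ variables together so that their mean moves along a flat valley, whose slope comes from the perturbation alone. A working set cannot contain all of them, so the mean drifts at a speed bounded by the slope. A controller detects the direction of the drift, brings the mean back to the centre, and corrects the slope. Each round halves the bound on the slope.

**Proposition 3** *Let $q,R\ge1$, $m=q+1$ and $n=m(4R+1)$. There is an instance of (1), with data of absolute value $O(n^3)$, whose linear perturbation with $0<\sigma\le1/(32m\sqrt n)$ has the following property with probability at least $1-2^{1-R}$.*

*Let $\{x^k\}$ start at $x^0=0$, follow a greedy or cyclic rule, and have $|W^k|\le q$ whenever $x^k$ is separated. Then*

$$\rho(x^k)\ge\frac{\sigma4^{-R}}m\qquad\text{and}\qquad f(x^k)\ge1+\lim_{j\to\infty}f(x^j)\qquad\text{for all }k\le2^R .$$

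*Proof* Put

$$\lambda=48q,\qquad \Gamma=2\lambda q+1,\qquad K=2nm+1,\qquad \Lambda=n(\Gamma+3\lambda).$$

The variables are $y\in[-6\lambda,6\lambda]^m$, with mean $Y$, and a controller with $R$ rounds of $2m$ layers. Each half of a round consists of a *sensor*, $q-1$ *relays* and a *switch*, in this order. For bits of sign $s$ in round $j$, with $U=sY$, the costs are:

| | sensor | each relay | switch |
|---|---|---|---|
| first half | $(4\lambda-U)/8$ | $-4$ | $U/4-\Gamma$ |
| second half | $U/8$ | $-4$ | $(2^{-j-4}-\frac14)U-\Gamma$ |

The unperturbed objective is

$$\frac K2\sum_{i=1}^m(y_i-Y)^2+\sum_bz_b\gamma_b(Y)+\sum_bz_b(1-z_b)+\Lambda P(z).$$

**The perturbation.** Let $\xi_1,\dots,\xi_m$ be the components of $\xi$ that multiply $y$. Let $e_1$ be their sum, and let $\omega$ be the distance from $e_1$ to $2^{-R-3}\mathbb Z$. We assume

$$\|\xi\|_\infty\le\frac1{16m},\qquad \omega\ge\sigma4^{-R}.\tag{4}$$

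The first condition fails with probability at most $2ne^{-2n}\le2^{-R}$, and it implies $|e_1|\le1/16$. The interval $[-1/16,1/16]$ contains $2^R+1$ grid points, including its endpoints, and $e_1\sim N(0,m\sigma^2)$. So the second condition excludes a further probability of at most $2^{-R}$. The rest of the proof is deterministic.

The function $f$ is strictly concave in each bit, so the bits of all iterates are binary. Including the perturbation, a sensor or relay that is on contributes at most $2\lambda$ in absolute value. A switch that is on contributes within $2\lambda$ of $-\Gamma$. By (3) and the choice of $\Lambda$, we have $f>0$ whenever $z$ is binary and not a path. Since $f(x^k)\le f(0)=0$, every $z^k$ is a path.

**The update of $y$.** Put $\tilde y_i=y_i+(\xi_i-e_1/m)/K$. These numbers also have mean $Y$. For a fixed path,

$$f=\frac K2\sum_i(\tilde y_i-Y)^2+aY+\text{const},$$

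where the *slope* $a$ satisfies $|a|\le\frac1{16}+\frac1{16}+\frac14<\frac12$. Note that $\sum_i\partial f/\partial y_i=a$.

We claim that, as long as $|Y|\le5\lambda$,

$$\max_i\tilde y_i-\min_i\tilde y_i\le\frac1{2K}.\tag{5}$$

This holds at $x^0$. If it holds at $x^k$, then $x^k$ is separated, so some number $m'\ge1$ of the $y_i$ lie outside $W^k$. Let $\mu$ be the mean of their values $\tilde y_i$, and let $a$ be the slope of the new path. The objective is strictly convex in the selected $y_i$. Setting their partial derivatives to zero gives the feasible values

$$\tilde y_i^{k+1}=\mu-\frac a{Km'}.\tag{6}$$

The number $\mu$ is within $(1-1/m')/(2K)$ of every unselected value, so (5) is preserved. It also follows that

$$|Y^{k+1}-Y^k|\le1/K,\qquad |\partial f/\partial y_i|<1.\tag{7}$$

The analysis of a round below will confirm that $|Y|\le5\lambda$ until all rounds are complete.

**The update of the bits.** While $|Y|\le5\lambda$, a step changes at most $q$ bits, and the following three facts hold.

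(a) *No switch is turned off. A step that turns a switch on turns on only one, and lowers $f$ by at least $1$.*

Suppose a step turns a switch off. If the new path is not contained in the old one, the two first differ in sign in some round. The new path has at most $q$ bits in that round, so it ends there before reaching a switch. Thus in either case no switch is turned on. Restoring $z^k$ while keeping $y^{k+1}$ would then lower $f$ by at least $\Gamma-2\lambda q=1$, which is impossible.

Consecutive switches are $q+1$ layers apart, so at most one is turned on. When one is, $f(x^{k+1})\le f(y^k,z^{k+1})\le f(x^k)-1$.

(b) *If a step turns a sensor on, its cost at the new point is at most $5q$.*

The sensor and the bits following it in its round are all newly on. Hence the path ends before the next switch. Turning these bits off cannot lower $f$. Each relay contributes at least $-5$, and the perturbation of the sensor is at most $1$ in absolute value, which gives the claim.

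(c) *Suppose the current round has no on bit of sign $-s$, and the sensor of sign $s$ of the current half has cost at most $-4$ at $x^k,\dots,x^{k+2nm}$. Then this half is complete at $x^{k+2nm}$.*

All bits of sign $s$ in this half have cost at most $-4$. In a first half, the opposite sensor costs at least $\lambda/2>5q$, so it stays off by (b). Let $b$ be the next bit of sign $s$. A step cannot shorten the path, because the first bit removed could be restored with a gain. For the same reason, a step whose working set contains $b$ lengthens the path. A cyclic rule therefore adds a bit at least once every $2n$ iterations.

Now consider a greedy rule. By concavity, a bit with nonzero reduced gradient can be flipped with a gain, and the result must be a path. Hence $b$ is the only such bit. Its partial derivative is at most $-4+1+1=-2$, so $\rho_b=1$. By (7), it is the unique most violating variable in both measures and is selected at once. This proves (c).

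**One round.** Suppose that rounds $1,\dots,j-1$ have just been completed, with signs $s_1,\dots,s_{j-1}$, and that

$$|Y|\le\lambda,\qquad |e_j|\le2^{-j-3},\qquad\text{where } e_j=e_1+\sum_{i<j}s_i2^{-i-4}.\tag{8}$$

This is true for $j=1$. By the definition of $\omega$ we have $|e_j|\ge\omega$. Let $s=-\operatorname{sign}e_j$ and $U=sY$.

*First half.* By (b), the sensor of sign $s$ can be turned on only when $U\ge3\lambda$, and the opposite sensor only when $U\le-3\lambda$. In particular, neither is on initially. While the opposite sensor is off, the coefficient of $U$ is $-|e_j|$ or $-|e_j|-1/8$. By (6), $\min_is\tilde y_i$ then does not decrease. By induction, using (5) and (7), $U\ge-\lambda-1$ throughout the half and the opposite sensor stays off.

The sensor of sign $s$ costs at most $-4$ when $U\ge4\lambda+32$. By (7), $U$ changes by at most $1$ in $2nm+1$ iterations. Applying (c) at the first iterate with $U\ge4\lambda+33$, if there is one, shows that $U\le4\lambda+34$ up to and including the completion of the half.

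The half is completed after finitely many iterations. During it we have $\rho\ge|a|/m\ge\omega/m$, so for a greedy rule this follows from (2). For a cyclic rule, (6) shows that $\min_is\tilde y_i$ grows by at least $\omega/(Km)$ every $2n$ iterations. At completion we have $U\ge3\lambda-1$, since the sensor was turned on earlier.

Before the sensor is first turned on, $\max_is\tilde y_i$ must grow from at most $\lambda+1$ to at least $3\lambda-1$. By (6), it grows by at most $|e_j|/K$ per iteration. So the first half lasts at least

$$\frac{(2\lambda-2)K}{|e_j|}>2^j\quad\text{iterations.}\tag{9}$$

*Second half.* The coefficient of $U$ is now $1/8-|e_j|$ or $1/4-|e_j|$, which is at least $1/16\ge\omega$. Thus $\max_is\tilde y_i$ does not increase, and $U\le4\lambda+35\le5\lambda$. As above, $\rho\ge\omega/m$ and the half is completed after finitely many iterations.

By (b), its sensor is turned on only when $U\le40q$, so $U\le40q+1$ at completion. The sensor costs at most $-4$ when $U\le-32$, so (c) gives $U\ge-34$ up to and including completion. Hence $|Y|\le\lambda$ at the end of the round. Moreover $s_j=s$, so

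$$|e_{j+1}|=\big||e_j|-2^{-j-4}\big|\le2^{-j-4}.$$

This is (8) for $j+1$.

**Conclusion.** By (9), the first switch of round $R$ is still off at every $x^k$ with $k\le2^R$. All these iterates have $\rho\ge\omega/m$. The switch is turned on later, and by (a) that step lowers $f$ by at least $1$. □

### 3.2 Working sets containing the free variables

A natural remedy for slow drift is to add all free variables to the working set, as active set methods do. The next instance defeats this remedy, because its iterates are all vertices. The perturbation is now measured through the comparisons made by the greedy rule. Once it has been cancelled, the method runs on a scaled copy of the function of Proposition 2.

**Proposition 4** *There is an absolute constant $C$ with the following property. For every $r\ge1$ there is an instance on $[0,1]^n$, with $n=(4r+3)(56r+17)$ and coefficients in $[-1,1]$, such that the following holds for every change $\xi$ of the linear term with $\|\xi\|_\infty\le1/(Cn)$.*

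*If $x^0=0$ and each $W^k$ consists of a maximizer of $\rho_i(x^k)$ or of $|\nabla^{\rm red}_if(x^k)|$, together with any set of free variables, then*

$$\rho(x^k)\ge\frac{2^{-7r}}{Cn}\qquad\text{for all }k\le2^r.$$

*Proof* We construct a multilinear quadratic objective whose coefficients and partial derivatives on the box are $O(n)$, and we assume $\|\xi\|_\infty\le1/8$. Dividing by a suitable constant multiple of $n$ then makes all coefficients and partial derivatives at most $1$ in absolute value. After this scaling the two violation measures agree at vertices. A vertex has no free variables, so each step from a nonstationary vertex performs a flip of largest gain. It is enough to study these flips before the scaling.

**Construction.** Let $d=4r+1$ and $B=7r+2$. Take $h$ from Proposition 2, and let $h_1$ and $h_2$ be the linear and quadratic parts of $2^{-7r}h(y_1,\dots,y_d)$. Add two reference variables $y_{d+1},y_{d+2}$.

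We schedule $d+2$ *searches*. Each has an index $i$, a rest point $p\in\{0,1\}^{d+2}$ and a linear function $\chi$:

1. First, $i=d+1$, $p=0$ and $\chi=y_{d+1}$.
2. Next, $i=d+1$, $p=(0,\dots,0,1)$ and $\chi=(y_{d+1}+y_{d+2})/2$.
3. Then, for $i=1,\dots,d$ in turn, $p=0$ and $\chi=y_i$.

Each search consists of tests $t=1,\dots,B$. Number all tests consecutively by $j=1,\dots,R$, where $R=(d+2)B$. For test $j$ define the following functions, which are affine on the box:

$$\Delta_j^+=|y_i-p_i|,\quad\Delta_j^-=|y_{d+2}-p_{d+2}|,\quad H_j=10\|y-p\|_1,\quad A_j=H_j-20(\Delta_j^++\Delta_j^-).$$

Put also $H_{R+1}=10\|y\|_1$, with rest point $0$, and $A_{R+1}=h_1+10(y_{d+1}+y_{d+2})$.

Use a controller with $R$ rounds of four layers. If test $j$ is the $t$-th test of its search, the four bits of sign $s$ in round $j$ have the costs

$$S_j^s=20-40\Delta^s_j,\qquad H_{j+1}-A_j-S^s_j+s2^{-t}\chi-100,\qquad-1,\qquad A_{j+1}-H_{j+1}-1.$$

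On the whole box the second cost is at most $-29$ and the fourth is at most $-1$. The unperturbed objective is

$$h_2+A_1+\sum_bz_b\gamma_b+\Lambda P(z).$$

The terms other than $\Lambda P$, including the perturbation, are $O(n)$ in total. Take $\Lambda$ to be a large enough constant multiple of $n$. By (3), improving flips then always lead to paths.

**One test.** Suppose rounds $1,\dots,j-1$ are complete, no later bit is on, and $y$ is the rest point of test $j$. The costs telescope, so as a function of $y$ the objective is

$$h_2+A_j+e^Ty+\text{const}.$$

Here $e^Ty$ is the perturbation plus the corrections $s2^{-t}\chi$ made so far. Always $\|e\|_\infty\le\frac18+1+\frac12<2$.

The only improving flips are those of $y_i$ and $y_{d+2}$. They change $f$ by $-10+e_i$ and by $-10+(1-2p_{d+2})e_{d+2}$. Let

$$\psi=e_i-(1-2p_{d+2})e_{d+2}.$$

Put $s=+1$ if $y_i$ is flipped and $s=-1$ otherwise. Since the flip has largest gain, $s\psi\le0$.

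After this flip $S_j^s=-20$, while any further flip of a $y$-variable gains at most $12$. So the first bit of sign $s$ is turned on, and then the second. The objective in $y$ is now $h_2+H_{j+1}+e^Ty$ up to a constant, with $e$ updated. Flips toward the next rest point gain at least $7$, flips away from it are not improving, and the third bit gains at most $9/8$. Hence $y$ moves to the next rest point, after which the third and fourth bits are turned on. At each moment the last bit of the path has negative cost, perturbation included, so it is never turned off.

**The searches.** Test $t$ replaces $\psi$ by $\psi+s2^{-t}$, where $s\psi\le0$. If $|\psi|\le1$ at the start of a search, induction gives $|\psi|\le2^{-B}$ at its end.

The first search starts with $|\psi|\le1/4$ and yields $|e_{d+1}-e_{d+2}|\le2^{-B}$. The second starts with $|\psi|\le1/4+2^{-B}$. It preserves this difference and yields $|e_{d+1}+e_{d+2}|\le2^{-B}$. Thus $|e_{d+2}|\le2^{-B}$. The remaining searches start with $|\psi|\le1$ and give

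$$|e_i|\le2^{1-B}=2^{-7r-1},\qquad i=1,\dots,d.$$

**The final phase.** After round $R$ we have $y=0$, and only $y_1,\dots,y_d$ can ever be flipped with a gain. On these variables the objective is $2^{-7r}h+e^Ty$, up to a constant. Every flip changes $h$ by an odd integer. The improving flips are therefore exactly those of $h$, and each gains at least $2^{-7r-1}$. By Proposition 2, at least $2^r$ of them are made. The earlier flips gain at least $7/8$. Scaling gives the result. □

For a Gaussian perturbation with $\sigma\le1/(2Cn^{3/2})$, the hypothesis on $\xi$ holds with probability at least $1-2ne^{-2n}$.

## 4 A lower bound under full perturbation

Perturbing $Q$ destroys the flat valley of Sect. 3.1. However, the curvature and slope of a valley depend on which variables are free. We offer exponentially many choices and show that one of them nearly cancels both quantities. The second moment argument is modelled on the analysis of random partition problems [9]. As in [1,6], the starting point may depend on the perturbation.

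**Proposition 5** *There are absolute constants $p_0$ and $\alpha\in(0,1)$ with the following property. For all integers $q,\nu\ge1$ and $p\ge p_0$ there is an instance on $[0,1]^n$, with $n\le4\nu p(q+1)$ and coefficients $O(n^3)$, whose full perturbation with $0<\sigma\le n^{-6}$ satisfies the following with probability at least $1-\alpha^\nu-e^{-n}$.*

*There is a feasible $x^0$ such that any $k\le e^{p/16}$ iterations from $x^0$, with arbitrary working sets of size at most $q$, lead to a point with*

$$\rho(x^k)\ge\sigma e^{-p/16}/n.$$

*Proof* Put $m=q+1$ and $\delta=e^{-p/16}$. The instance is a sum of $\nu$ identical modules on disjoint variables. A module has variables $v$, $y_1,\dots,y_q$ and $w_1,\dots,w_{2p}$, together with *clusters* $(z_{j,1},\dots,z_{j,m})$ for $j=0,\dots,2p$. A hat denotes subtraction of $1/2$. The objective of a module is

$$\begin{aligned}&\tfrac12\|\hat y\|^2+\tfrac12\|\hat w\|^2+\hat v^2-\hat v\Big(\frac{\sum_i\hat y_i}{\sqrt q}+\frac{\sum_j\hat w_j}{\sqrt p}+\frac{\sqrt p}2\Big)\\&+10n\Big[(1-z_{0,1})\Big(v+\sum_iy_i\Big)+\sum_{j\ge1}(1-z_{j,1})w_j\Big]\\&+20n^2\sum_j\sum_{a<b}(z_{j,a}+z_{j,b}-2z_{j,a}z_{j,b}).\end{aligned}\tag{10}$$

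**Candidate points.** The Gilbert–Varshamov bound gives $\lceil e^{p/8}\rceil$ binary words of length $p$ at mutual distance at least $p/4$. Let each letter select one element from a pair of indices. We obtain a family $\mathcal A$ of $p$-subsets of $\{1,\dots,2p\}$ such that $1\le|\mathcal A|\delta^2\le2$ and $|A\setminus A'|\ge p/4$ for distinct members.

Fix a module and $A\in\mathcal A$. Let $F$ index the $y_i$ and the $w_j$ with $j\in A$. Define $\bar x$ by setting $v$ and the variables of $F$ to $1/2$, the clusters $j\in\{0\}\cup A$ to $1$, and all other variables of all modules to $0$.

For a displacement $d$ from $\bar x$ supported on $F\cup\{v\}$, the unperturbed objective changes by

$$\tfrac12\|d_F-d_v\beta\|^2.\tag{11}$$

Here $\beta$ has entries $1/\sqrt q$ on the $y_i$ and $1/\sqrt p$ on the $w_j$, so $\|\beta\|^2=2$. For the perturbed problem put

$$M=Q_{FF}=I+\sigma G_{FF},\qquad b=Q_{Fv}=-\beta+\sigma G_{Fv},\qquad\gamma=\sigma(G\bar x+g).$$

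On $F\cup\{v\}$ the vector $\gamma$ equals $\nabla f(\bar x)$. After minimization over $F$, the curvature and slope in $v$ are

$$\kappa_A=2+\sigma G_{vv}-b^TM^{-1}b,\qquad \eta_A=\gamma_v-b^TM^{-1}\gamma_F.$$

**A nearly flat candidate.** Call $G_{vv}$, $g_v$ and the entries $G_{vz}$, for $z$ in a cluster, the *special* entries. Let $\mathcal G$ be the event that all other entries of $G$ and $g$ within the module have absolute value at most $n$. Define

$$E_A=\mathcal G\cap\{|\kappa_A|\le\sigma\delta\}\cap\{\sigma\delta\sqrt{mp}\le\eta_A\le2\sigma\delta\sqrt{mp}\}.$$

The entries $g_v$ and $G_{vz}$ do not affect $\kappa_A$. They enter $\eta_A$ only through the summand $\sigma X_A$, where

$$X_A=g_v+\sum_{z:\,\bar x_z=1}G_{vz}\sim N\big(0,1+m(p+1)\big).$$

On $\mathcal G$, expansion of $M^{-1}$ gives

$$\begin{aligned}\kappa_A-\sigma G_{vv}&=\sigma(2\beta^TG_{Fv}+\beta^TG_{FF}\beta)+O(\sigma^2n^4),\\ \eta_A-\sigma X_A-\tfrac\sigma2G_{vv}&=\tfrac\sigma2\sum_{i\in F}G_{vi}+\beta^T\gamma_F+O(\sigma^2n^{9/2}).\end{aligned}$$

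The left sides do not depend on the special entries. The leading terms on the right are centred Gaussians of variances $O(\sigma^2)$ and $O(\sigma^2mp)$, and both remainders are $O(\sigma)$. So, with probability at least $1/2$, $\mathcal G$ holds and the left sides are $O(\sigma)$ and $O(\sigma\sqrt{mp})$.

Given this, $G_{vv}$ places $\kappa_A$ in its interval with probability $\Omega(\delta)$, and then $G_{vv}=O(1)$. Next, $X_A$ places $\eta_A$ in its interval with probability $\Omega(\delta)$. Hence

$$\Pr(E_A)=\Omega(\delta^2).\tag{12}$$

Now let $A\ne A'$. We bound $\Pr(E_A\cap E_{A'})$ by integrating over three groups of entries in turn.

1. Given everything except $g_v$ and the $G_{vz}$, the two conditions on the slopes have joint probability $O(\delta^2)$. Indeed, the clusters in $A\setminus A'$ contribute to $X_A$ a Gaussian of variance at least $mp/4$ that is independent of the other terms of $X_A$ and of $X_{A'}$.
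2. Integration over $G_{vv}$ gives a factor $O(\delta)$ for $|\kappa_A|\le\sigma\delta$.
3. There remains the event $\mathcal G\cap\{|\kappa_A-\kappa_{A'}|\le2\sigma\delta\}$, which involves no special entry. Let $\zeta$ be the normalized indicator vector of the $w_j$ with $j\in A\setminus A'$. Condition on everything except the component $t$ of row $v$ of $G$ along $\zeta$. The values of $t$ for which $\mathcal G$ holds form an interval. On it $\kappa_{A'}$ is constant, while
$$\frac{\partial\kappa_A}{\partial t}=-2\sigma\zeta^TM^{-1}b=2\sigma\big(\zeta^T\beta+O(\sigma n^2)\big)\ge\frac\sigma2,$$
because $\zeta^T\beta\ge1/2$. This gives another factor $O(\delta)$.

Thus $\Pr(E_A\cap E_{A'})=O(\delta^4)$. Let $N$ count the events $E_A$ that occur. By (12), $\mathbb EN=\Omega(1)$ and $\mathbb EN^2\le\mathbb EN+O(1)$. Therefore

$$\Pr(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge1-\alpha$$

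for an absolute $\alpha<1$. Different modules use disjoint entries. So, with probability at least $1-\alpha^\nu-e^{-n}$, some $E_A$ holds in some module and all entries of $G$ and $g$ have absolute value at most $n$. Fix such a module and such an $A$.

**The iterations.** Obtain $x^0$ from $\bar x$ by adding $-M^{-1}\gamma_F$ to the variables of $F$. These then lie in $[0.4,0.6]$.

The clusters never move. Each has a member outside the working set, so moving its other members by a total amount $t$ raises the last line of (10) by at least $20n^2t$. The other terms change by at most $(10n^2+1)t$. With the clusters fixed, the second line of (10) makes the partial derivatives of all remaining variables outside $F\cup\{v\}$ positive. Those variables stay at $0$.

For a feasible $x^0+d$ with $d$ supported on $F\cup\{v\}$, put $d'=d_F+d_vM^{-1}b$. Since $|\kappa_A|\le\eta_A$ and $|d_v|\le1/2$,

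$$f(x^0+d)-f(x^0)=\eta_Ad_v+\tfrac12\kappa_Ad_v^2+\tfrac12d'^TMd'\ge-\eta_A.\tag{13}$$

Suppose $d$ has at most $q$ nonzero entries. Then either $d_v=0$ or some $y_i$ is unchanged. In both cases $|d_v|\le\sqrt q\,\|d_F-d_v\beta\|$, which implies $\|d\|^2\le7q\|d_F-d_v\beta\|^2$. By (11) and $\|\sigma G\|\le n^{-4}$, every subproblem is strongly convex in the moving variables with modulus $1/(8q)$. Each step thus lowers $f$ by at least $\|x^{k+1}-x^k\|^2/(16q)$.

By (13) and the Cauchy–Schwarz inequality, for $k\le1/\delta$,

$$\|x^k-x^0\|^2\le16qk\,\eta_A\le32q\sigma\sqrt n\le1/25.$$

So the moving variables stay in $[0.2,0.8]$. Finally,

$$\nabla_vf(x^k)-b^TM^{-1}\nabla_Ff(x^k)=\eta_A+\kappa_A(x_v^k-\tfrac12)\ge\eta_A/2.$$

The vector $(1,-M^{-1}b)$ has $1$-norm at most $2\sqrt n$. Hence $\rho(x^k)\ge\eta_A/(4\sqrt n)\ge\sigma\delta/n$. □

## 5 A matching upper bound

Without a perturbation, the number of iterations per digit is unbounded already for $n=2$. We now show that a linear perturbation limits it to a single exponential. The proof uses an error bound in the manner of [11], with a constant obtained from a union bound over the faces of the box.

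**Proposition 6** *Consider the linear perturbation of any instance, with $0<\sigma\le1$, and let $\delta\in(0,1)$. Let $N\ge2$ bound $n$, $1/\sigma$, $1/\epsilon$, $1/\delta$ and the absolute values of the entries of $Q,\bar c,l,u$. With probability at least $1-\delta$, for every $\tau\in(0,1)$, every sequence generated by the GS or $\epsilon$-MVD rule has at most*

$$108^nN^{O(1)}\log(2/\tau)$$

*iterates with $\rho(x^k)>\tau$. This holds for all starting points and all choices of the additional variables.*

*Proof* Let $\gamma=3^{-n}N^{-C}$, with $C$ a large absolute constant. Given $x$ with $\rho(x)\le\gamma$, let $B$ index the variables within $\gamma$ of a bound and let $F$ index the others. Then $|\nabla_if(x)|\le\rho(x)$ for $i\in F$. We claim that, with probability at least $1-\delta/2$, all such $x$ satisfy

$$\|Q_{FF}^{-1}\|\le1/\gamma,\qquad\nabla_if(x)\ne0\quad\text{for } i\in B.\tag{14}$$

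Let $\hat x$ be obtained by moving the variables of $B$ to their nearby bounds, and put $a=c+Q_{\cdot B}\hat x_B$. Then $\nabla f(x)$ differs from $a+Q_{\cdot F}x_F$ by at most $N^{O(1)}\gamma$.

If the first condition fails, let $\zeta$ be a unit eigenvector of $Q_{FF}$ for an eigenvalue of least absolute value. If the second fails at $i$, let $\zeta$ be a unit vector on $F\cup\{i\}$ orthogonal to the $|F|$ columns of $Q_{F\cup\{i\},F}$. In both cases $|\zeta^Ta|\le N^{O(1)}\gamma$, with an exponent independent of $C$.

The vector $\zeta$ can be fixed in advance from $Q$, $F$ and $i$, so $\zeta^Ta$ is Gaussian with variance $\sigma^2$. A union bound over the $3^n$ faces and the at most $n+1$ choices of $\zeta$ proves the claim. Excluding a further probability $\delta/2$, the range of $f$ on the box is at most $N^{O(1)}$.

By (2), at most $N^{O(1)}/\gamma^2$ iterates have $\rho>\gamma$. They divide the others into runs of consecutive iterates. Consider one run. A free variable of $x^{k+1}$ within $\gamma$ of a bound has nonzero partial derivative by (14). It was therefore not in $W^k$ and has not moved. So each variable of $B$ equals its lower bound, its upper bound, or its value at the start of the run. The pair $(B,x_B)$ thus takes at most $4^n$ values in the run.

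Fix one such value. On the corresponding affine subspace, $f$ has a unique critical value $V$. Every iterate of the run with this pair satisfies

$$|f(x^k)-V|=\tfrac12\big|\nabla_Ff(x^k)^TQ_{FF}^{-1}\nabla_Ff(x^k)\big|\le\frac{n\rho(x^k)^2}{2\gamma}\le n.$$

If $\rho(x^k)>\tau$, then by (2) the next step lowers $f$ by at least

$$\max\Big\{\frac{\tau^2}{2L},\ \theta|f(x^k)-V|\Big\},\qquad\theta=\frac\gamma{nL}.$$

At most $4L+1$ of these iterates have $|f-V|<\tau^2$. Above this band, $f-V$ shrinks by a factor $1-\theta$ at each visit. Below it, $V-f$ grows by a factor $1+\theta$. There are therefore $O(L+\theta^{-1}\log(2n/\tau^2))$ visits. Multiplying by $4^n$ and by the number of runs gives $4^n\gamma^{-3}N^{O(1)}\log(2/\tau)$. □

By conditioning on $Q$, the same bound applies to the full perturbation.

Propositions 3 and 6 determine, up to a constant in the exponent, the smoothed complexity of the two convergent rules of [2] with working sets of bounded size. The additional variables may help on particular problems, but a bounded number of them cannot give a polynomial guarantee. Two questions remain open. Our fixed-start results perturb only the linear term, and we do not know whether they extend to a perturbed Hessian. We also do not know whether the exponent $n/q$ is sharp when $q$ grows with $n$.

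## Appendix

*Proof of Proposition 1* For $j\in W^k$, a step of length $\rho_j/L$ along the descent direction of coordinate $j$ is feasible and lowers $f$ by at least $\rho_j^2/(2L)$. So it suffices to find $j\in W^k$ with $\rho_j\ge\min\{\rho,\epsilon\}$, and we may assume $\rho>0$.

For GS this is immediate. A maximizer $i$ of the absolute reduced gradient has $|\nabla_if|\ge\rho$. It also has $r_i\ge\epsilon$ if the point is separated, or if $i$ is selected by the first alternative of $\epsilon$-MVD.

In the second alternative, let $\rho_h=\rho$ and assume by symmetry that $\nabla_hf>0$. If the index $j$ of the rule exists and $\nabla_jf\ge\nabla_hf$, then $\rho_j\ge\min\{\rho,\epsilon\}$. Otherwise $h$ was not a candidate for $j$. Then $x_h<l_h+\epsilon$, and the rule places $h$ in $W^k$. □

*Proof of Proposition 2* We build functions with odd linear and even quadratic coefficients, so that every flip changes the value by an odd integer. We also ensure that all maximal improving sequences from $0$ end at one point $p$. For $r=0$ take $h(y)=-y$.

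Given $h$ and $p$, put $A=\|h\|_1$, which is at least the number of variables. Let $M_i$ be the least even integer exceeding the sum of the absolute coefficients of the monomials that contain $y_i$. Define the affine functions $D(y)=2\|y-p\|_1$ and $E(y)=\sum_iM_iy_i$. Then $\|D\|_1\le4A$ and $\|E\|_1\le4A$. Set

$$\begin{aligned}h'(y,v)=h&+v_1(D-1)+v_2\big(E-D-E(p)-1\big)+v_3(E-1)\\&-v_4(2E+1)+14A\sum_{t=2}^4v_t(1-v_{t-1}).\end{aligned}$$

The parities are preserved, and $\|h'\|_1\le(1+32+84)A\le2^7A$. Each of the four costs is at most $13A$ in absolute value. Hence improving flips keep $v$ among $0000$, $1000$, $1100$, $1110$ and $1111$. Every maximal improving sequence from the origin proceeds as follows.

1. With $v=0000$, the vector $y$ follows $h$. The flip of $v_1$ is improving only at $y=p$, where it is the only improving flip.
2. With $v=1000$, the point $p$ is a local minimizer of $h+D$, and only the flip of $v_2$ is improving.
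3. With $v=1100$, the vector $y$ follows $h+E$, whose improving flips are exactly those from $1$ to $0$. The cost of $v_2$ stays negative because $y\le p$. The flip of $v_3$ is improving only at $y=0$.
4. With $v=1110$, only the flip of $v_4$ is improving.
5. With $v=1111$, the cost of $v_4$ is always negative, and $y$ follows $h$ from $0$ to $p$ again.

The sequence ends at $(p,1111)$ and contains two maximal improving sequences of $h$. □
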